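# Polylogarithmic Labels for the Approximate Hitting Times and Flow Jacobian of a Restarted Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to describe a fixed policy on a network with $n$ states, non-negative costs and action-dependent discount factors. Suppose the expected cost from every source to every target is at most $\Lambda\ge\max(n,1/\varepsilon)$. We construct, in randomised polynomial time, labels of $O(\varepsilon^{-2}\log^7\Lambda)$ bits per state, such that each of these $n^2$ costs is recovered from two labels with relative error $\varepsilon$ plus additive error $1/\Lambda$. In particular, polynomially bounded mean hitting times of a Markov chain fit in nearly linear memory, up to a factor $1\pm\varepsilon$. Neither reversibility nor sparsity is required.

We then consider the Jacobian of the logarithm of the stationary flow with respect to softmax parameters, for an irreducible restarted process. It has an unbiased rank-one estimator with variance $O(\log^2 n)$ in every entry, whatever the mixing time, and this order is optimal in the worst case.

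## Introduction

An agent follows a fixed policy on a finite network. Each action has a cost and a transmittance, which is the probability that the agent carries on rather than restarts. This is the model of *Online Policy Gradient Methods for Decision Optimisation on a Network Through Restarted Diffusion*, cited below as [RD].

A potential (value function) or a flow (occupation measure) takes one number per state. Two natural objects are of quadratic size: the table of the potentials for all choices of the target, and the Jacobian of the stationary flow with respect to the policy. We ask whether that much memory is needed once a small error is allowed.

**The memory problem.** The real-time recurrent learning (RTRL) algorithm used in [RD] stores the Jacobian, which confines it to small networks. That paper names this as a serious limitation. It also reports that the rank-one substitute NoBackTrack (Ollivier, Tallec, and Charpiat 2015) improved the policy too slowly.

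The entries of the Jacobian are weighted differences of mean hitting times (Cho and Meyer 2000). Mean hitting times are in turn potentials of the boundary value problem of [RD, Section 1.7], with each state taken as the target. In reinforcement learning, such tables are commonly modelled with one short code for the source and one for the target (Schaul et al. 2015). We show that accurate short codes exist on arbitrary networks, provided the policy does not depend on the target.

**What is known for hitting times.** Commute times are recovered up to a factor $1\pm\varepsilon$ from $O(\varepsilon^{-2}\log n)$ numbers per state. This is due to Spielman and Srivastava (2011) for undirected graphs, and to Cohen et al. (2016) for directed ones. Both arguments use the fact that commute times are squared Euclidean distances.

Hitting times are not symmetric, and may be far smaller than commute times. On undirected graphs they can be written in terms of resistances (Tetali 1991), but cancellations in that formula destroy relative accuracy. For shortest-path distances, a small relative error requires $\Omega(n^2)$ bits (see Thorup and Zwick 2005). To our knowledge, no representation of all hitting times with small relative error and nearly linear size was known, even for undirected graphs.

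**Theoretical contribution: labels for all sources and all targets.** Theorem 3 is our main result. It applies to any fixed policy, non-negative costs and transmittances in $[0,1]$, as long as the potentials are at most some $\Lambda\ge\max(n,1/\varepsilon)$. It gives labels of $O(\varepsilon^{-2}\log^7\Lambda)$ bits, with relative error $\varepsilon$ plus additive error $1/\Lambda$.

The difficulty is that a potential may be dominated by rare trajectories, and these differ from one target to another. We first absorb the costs into state-dependent transmittances, so that potentials become probabilities of missing a target. We then use a consequence of the Markov property: if two targets are both rarely missed, then one of them is rarely missed from the other. This forces the rare trajectories of different targets to overlap.

**Practical contribution: the Jacobian in small memory.** For a softmax policy with an irreducible restarted process, Theorem 21 gives an unbiased rank-one estimator of the logarithmic Jacobian with variance $O(\log^2 n)$ per entry. Theorem 22 approximates every entry within $\varepsilon$, using $\varepsilon^{-2}$ times polylogarithmically many linear solves, without forming the matrix.

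Entrywise perturbation bounds for stationary distributions are classical (O'Cinneide 1993; Thiede, Van Koten, and Weare 2015), but they do not compress the Jacobian. Cooijmans and Martens (2019) proposed reducing the variance of rank-one estimators by a change of basis. What we add is a bound valid for every such network, and a matching example.

**Origin of the tools.** Nested random landmarks come from distance oracles (Thorup and Zwick 2005). Stopping walks at random terminals is used by Durfee et al. (2019), and storing sampled walks by Fogaras et al. (2005). Our last step is the sensitivity sampling of Langberg and Schulman (2010). The new estimates that make these tools work for hitting times are Lemmas 10 and 16.

**Scope of the results.** All statements concern one fixed policy. We do not update the labels as the policy changes, and we prove no learning rate. The labels of Theorem 3 take polynomial time to build, and we do not know whether nearly linear time suffices. The error on the Jacobian is additive, so entries below $\varepsilon$ are not resolved. We report no experiments.

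**Organisation of the exposition.** Section 1 sets up the model and states the main theorem. Section 2 constructs the labels, and Section 3 treats the Jacobian. Section 4 gives lower bounds. The longer proofs are in the appendices.

## 1 Potentials over a network

We define the potentials in Section 1.1, and state the main theorem and two consequences in Section 1.2.

### 1.1 Network, policies and potentials

**Definition 1 (Network and policy).** A network consists of the following.

1. A set $S$ of $n\ge2$ states.
2. A finite set of actions $A=\bigsqcup_s A_s$, with every $A_s$ non-empty.
3. For each action $a$, a cost $C(a)\ge0$, a transmittance $\gamma_a\in[0,1]$ and a probability distribution $p_a$ on $S$.
4. A restart distribution $\bar\mu$ on $S$.

A policy $\pi$ gives a probability distribution $\pi_s$ on each $A_s$. Its cost function, tangent kernel and restarted kernel are
$$c(s)=\sum_{a\in A_s}\pi_s(a)C(a),\qquad P(s,\cdot)=\sum_{a\in A_s}\pi_s(a)\gamma_ap_a,$$
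$$K(s,\cdot)=\sum_{a\in A_s}\pi_s(a)\big(\gamma_ap_a+(1-\gamma_a)\bar\mu\big).$$

For a function $f$ and a distribution $\nu$, we write $f(\nu)=\sum_s\nu(s)f(s)$.

**Definition 2 (Potential associated to a target).** For $g\in S$, let $P_g$ be the restriction of $P$ to $S\setminus\{g\}$. We set $V_g(g)=0$ and, for $s\ne g$,
$$V_g(s)=\sum_{t\ge0}(P_g^tc)(s).$$
This is the expected cost incurred from $s$ until the agent reaches $g$ or restarts.

### 1.2 Labels for all sources and all targets

**Theorem 3 (Labels for the potentials).** Fix a network and a policy. Let $0<\varepsilon\le1/2$ and $\Lambda\ge\max(n,1/\varepsilon)$, and assume $V_g(s)\le\Lambda$ for all $s$ and $g$. One can attach

- to every state $g$, a target label of $O(\varepsilon^{-1}\log^4\Lambda)$ bits;
- to every distribution $\nu$ on $S$, and in particular to every state, a source label of $O(\varepsilon^{-2}\log^7\Lambda)$ bits,

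so that a decoder which sees only these two labels and $n,\varepsilon,\Lambda$ returns a number $\widehat V$ with
$$|\widehat V-V_g(\nu)|\le\varepsilon V_g(\nu)+1/\Lambda .\tag{1}$$

The target labels, and then each source label, are computed in an expected number of arithmetic operations polynomial in $|A|$, $1/\varepsilon$ and $\log\Lambda$. Decoding takes time nearly linear in the length of the two labels.

The construction occupies Section 2, and the proof is completed in Section A.4.

**Corollary 4 (Mean hitting times).** Consider an irreducible Markov chain on $n$ states whose mean hitting times are at most $\Lambda\ge\max(n,2/\varepsilon)$, where $0<\varepsilon\le 1$. Labels of $O(\varepsilon^{-2}\log^7\Lambda)$ bits per state determine every mean hitting time up to a factor $1\pm\varepsilon$.

*Proof.* Take one action per state, with unit cost and unit transmittance, and apply Theorem 3 with $\varepsilon/2$. If $s\ne g$, then $V_g(s)\ge1$, which absorbs the additive error. The case $s=g$ is detected by writing the name of each state in its label. ∎

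This covers the restarted kernel $K$ when it is irreducible. For the simple random walk on a connected undirected graph, one may take $\Lambda=\max(n^3,2/\varepsilon)$.

**Corollary 5 (Few entries determine most of the table).** Under the assumptions of Theorem 3, let $L$ bound the total label length of a state, and let $0<\alpha,\beta<1$. Observe $V_g(s)$ at $M\ge(nL\ln2+\ln(1/\beta))/\alpha$ independent pairs, drawn from any distribution on $S^2$. Some assignment of labels satisfies (1) on the sample. With probability at least $1-\beta$, every such assignment satisfies (1) on a set of pairs of measure at least $1-\alpha$.

*Proof.* Pad the labels to a common length, so that there are at most $2^{nL}$ assignments. One that fails on measure more than $\alpha$ fits the sample with probability at most $e^{-\alpha M}$. ∎

This last statement concerns information only. It gives no efficient way to fit the labels to the sample.

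## 2 Probabilistic representation and construction of the labels

We reduce potentials to miss probabilities in Section 2.1. Section 2.2 describes what a target stores, and Section 2.3 what a source stores. Section 2.4 assembles the algorithm.

### 2.1 Potentials as miss probabilities

**Definition 6 (Killed process, miss probability).** A killed process is a Markov chain $X$ on $S\cup\{\dagger\}$ that is almost surely absorbed at $\dagger$. For $g\in S$, the miss probability is
$$m_g(u)=\mathbb P_u(X_t\ne g\text{ for all }t\ge0).$$
Thus $m_g(g)=0$ and $m_g(\dagger)=1$.

For $T\subseteq S$, let $\tau_T$ be the first time $t\ge0$ at which $X_t\in T\cup\{\dagger\}$. We write $\mathcal H_Tf(u)=\mathbb E_uf(X_{\tau_T})$.

By the strong Markov property, $\mathcal H_Tm_g(u)$ is the probability of not visiting $g$ at any time $t\ge\tau_T$. Therefore
$$\mathcal H_Tm_g\ge m_g,\qquad\text{with equality if }g\in T.\tag{2}$$

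**Lemma 7 (Absorbing the costs into the transmittances).** Under the assumptions of Theorem 3, there are a killed process and a function $U:S\to[0,4\Lambda^2]$ such that, for all $s$ and $g$,
$$(1-\varepsilon/4)\,V_g(s)\le U(s)\,m_g(s)\le V_g(s).$$

The proof, a Doob transform, is in Section A.1. The new killing probabilities depend on the state even when the original discount factor is constant. It remains to prove the following.

**Theorem 8 (Labels for miss probabilities).** Consider a killed process. Let $0<\varepsilon,\delta\le1/2$ and $\ell=\log(n/(\varepsilon\delta))$. There are target labels of $O(\varepsilon^{-1}\ell^4)$ bits and source labels of $O(\varepsilon^{-2}\ell^7)$ bits that determine $m_g(\nu)+\delta$ up to a factor $1\pm\varepsilon$, for every $g$ and $\nu$.

For the rest of this section, we write
$$f_g=m_g+\delta,\qquad D=\lfloor\log_2n\rfloor+2,\qquad\eta=\frac{\varepsilon}{8D}.$$
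Note that $(1+\eta)^D\le1+\varepsilon/4$.

### 2.2 Guards of a target

We would like to replace a state by the place where the process first enters a small set $T$. By (2), this overestimates $f_g$, because visits to $g$ made on the way are forgotten. A target will store the states at which the overestimate is significant.

**Definition 9 (Guarding).** A state $t$ guards $g$ against $T$ if $\mathcal H_Tf_g(t)>(1+\eta)f_g(t)$.

**Lemma 10 (A state guards few targets).** For every $t\in S$ and $R\subseteq S$, the number of $g\in R$ such that $t$ guards $g$ against $R\setminus\{g\}$ is at most
$$\Gamma=\Big(1+\frac4\eta\Big)\Big\lceil\log_2\frac1{\eta\delta}\Big\rceil .$$

The proof is in Section A.2. The bound does not depend on the size of $R$.

**Definition 11 (Hierarchy, guards).** Let $W\subseteq S$ be non-empty and ordered. For $1\le j\le D$, let $T_j$ consist of the first $\lfloor|W|/2^{j-1}\rfloor$ elements of $W$. Thus $T_1=W$ and $T_D=\emptyset$. A state $t\in T_j\setminus T_{j+1}$ is a guard of $g\in W$ if it guards $g$ against $T_{j+1}$.

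**Lemma 12 (A target has few guards on average).** If the order of $W$ is uniformly random, the expected number of pairs $(t,g)\in W^2$ such that $t$ is a guard of $g$ is at most $|W|(1+D\Gamma)$.

*Proof.* Pairs with $t=g$ contribute at most $|W|$.

Fix $j<D$ and let $k=|T_{j+1}|$. Since $|T_j|\le2k+1$, at most $k+1$ positions belong to $T_j\setminus T_{j+1}$. Fix one of them for $t$, and a different position for $g$. By (2), we may assume that the position of $g$ exceeds $k$.

Conditionally on $t$ and on the set $R=T_{j+1}\cup\{g\}$, the state $g$ is uniform in $R$. By Lemma 10, $t$ is a guard of $g$ with probability at most $\Gamma/(k+1)$. Each level therefore contributes at most $|W|\Gamma$. ∎

### 2.3 Skeletons of the trajectories

We fix a hierarchy on $W$ and a distribution $\nu$, and start the process from $\nu$.

**Definition 13 (Skeleton, payoff).** The skeleton of a trajectory is $\omega=(t_1,\dots,t_D)$, where $t_j=X_{\tau_{T_j}}$. In particular, $t_D=\dagger$.

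For $g\in W$, let $\sigma_g$ be the first index $j$ such that $t_j$ is $\dagger$ or a guard of $g$. The payoff of the skeleton is $\phi_g(\omega)=f_g(t_{\sigma_g})$.

The payoff can be read from the skeleton and from the values of $f_g$ at the guards of $g$.

**Lemma 14 (The payoff is nearly unbiased).** Let $g\in W$. On the event $\{\sigma_g>j\}$,
$$f_g(t_j)\le\mathbb E\big[f_g(t_{j+1})\mid t_1,\dots,t_j\big]\le(1+\eta)f_g(t_j).\tag{3}$$
Moreover, $\mathbb Ef_g(t_1)=f_g(\nu)$, and $f_g(\nu)\le\mathbb E\phi_g\le(1+\varepsilon/4)f_g(\nu)$.

*Proof.* The conditional expectation equals $\mathcal H_{T_{j+1}}f_g(t_j)$, so (2) gives the lower bound in (3). If $t_j\in T_{j+1}$, then $t_{j+1}=t_j$. Otherwise, the upper bound says exactly that $t_j$ is not a guard of $g$.

Since $g\in T_1$, (2) also gives $\mathbb Ef_g(t_1)=f_g(\nu)$. The last claim follows by applying (3) to $f_g(t_{j\wedge\sigma_g})$, for $j=1,\dots,D-1$. ∎

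A source will store a few weighted skeletons, which must serve all targets at once. This requires control of the largest normalised payoff, and the next lemma is the tool for it.

**Lemma 15 (A dominating target).** Let $B\subseteq S$ be non-empty, with $m_g(\nu)\le\lambda$ for every $g\in B$. There is $k\in B$ such that $m_g\le m_k+4\lambda$ on $S\cup\{\dagger\}$, for every $g\in B$.

**Lemma 16 (Envelope of the payoffs).** We have
$$\mathbb E\max_{g\in W}\frac{\phi_g}{f_g(\nu)}\le\Sigma,\qquad\text{where }\Sigma=20D^2\big(\log_2(1/\delta)+3\big).$$

Both proofs are in Section A.3. Bounding the maximum by the sum would only give a bound of order $|W|$.

### 2.4 The labelling algorithm

**Algorithm 17 (Labels for miss probabilities).**

*Rounds.* Start with $W=S$. Draw orders of $W$ until the total number of pairs counted in Lemma 12 is at most $2|W|(1+D\Gamma)$. The targets with at most $4(1+D\Gamma)$ guards are served in this round. The others form the set $W$ of the next round.

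*Target labels.* The label of $g$ contains the index of the round that serves it, its guards in that round, and the values of $f_g$ at these guards.

*Source labels.* For each round, let $\mathbb P$ be the law of the skeleton started from $\nu$. Put
$$\psi_g=\frac{\phi_g}{\mathbb E\phi_g},\qquad\psi^*=\max_{g\in W}\psi_g,\qquad M=\big\lceil48|W|\varepsilon^{-2}\ln(8n)\big\rceil.$$
Make $M$ independent trials. Each outputs the skeleton $\omega$ with probability $\mathbb P(\omega)\psi^*(\omega)/|W|$, and outputs nothing with the remaining probability. An output $\omega_i$ receives the weight $\rho_i=|W|/(M\psi^*(\omega_i))$.

Repeat this batch of trials until it has at most $4M\Sigma/|W|$ outputs and
$$\Big|\sum_i\rho_i\psi_g(\omega_i)-1\Big|\le\frac\varepsilon4\qquad\text{for all }g\in W.\tag{4}$$
The label of $\nu$ contains the weighted skeletons of all rounds.

*Decoder.* Return $\sum_i\rho_i\phi_g(\omega_i)$, summing over the skeletons of the round that serves $g$.

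Weights and values are stored with relative accuracy $\varepsilon/8$. The algorithm is analysed in Section A.4.

## 3 Estimating the Jacobian of the stationary flow

The entries of the Jacobian are differences of hitting times, so Theorem 3 does not control them directly. We represent them as probabilities in Section 3.1. We deduce a rank-one estimator in Section 3.2, and an algorithm in Section 3.3.

In this section, $\pi_s(a)$ is proportional to $e^{\theta_a}$, and $K$ is irreducible with stationary flow $\mu$. The standing assumptions of [RD] imply this irreducibility. We write
$$J(s,a)=\frac{\partial\log\mu(s)}{\partial\theta_a}.$$
In these coordinates, the matrix that RTRL approximates is $\mu(s)J(s,a)$.

### 3.1 The Jacobian and the reversed process

**Definition 18 (Unfolded process).** The node set $\Omega$ contains the states $s$, a copy $s'$ of each state, and the actions. It also contains a restart node $\circ$, if some $\gamma_a<1$. The non-zero transitions are
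$$\Pi(s,s')=1,\qquad\Pi(s',a)=\pi_s(a)\quad(a\in A_s),$$
$$\Pi(a,u)=\gamma_ap_a(u),\qquad\Pi(a,\circ)=1-\gamma_a,\qquad\Pi(\circ,u)=\bar\mu(u).$$
This chain is irreducible. Let $x$ be its invariant measure with $x(s)=\mu(s)$, and let $\widehat\Pi(v,w)=x(w)\Pi(w,v)/x(v)$ be its time reversal.

For $a\in A_i$, the poles of $a$ are $Z_a=\{a,i'\}$. We let $h_a(v)$ be the probability that the reversed chain started at $v$ reaches $a$ before $i'$.

**Lemma 19 (Representation of the Jacobian).** For $a\in A_i$,
$$J(s,a)=h_a(s)-h_a(\mu),\qquad x\cdot(I-\widehat\Pi)h_a=x(a)\,(\mathbf 1_a-\mathbf 1_{i'}),$$
where the product on the left of the second identity is pointwise.

The first identity is a form of the last-exit description behind the Markov chain tree theorem (Anantharam and Tsoucas 1989). We give a direct proof in Section B.1.

From now on, $\tau_T$ and $\mathcal H_T$ refer to the reversed chain, for non-empty $T\subseteq\Omega$.

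**Lemma 20 (Interpolation from random poles).** Let $a_0,\dots,a_k$ be exchangeable random actions. Let $T$ be a non-empty set containing $Z_{a_1}\cup\dots\cup Z_{a_k}$. For every node $v$,
$$\mathbb E\big(h_{a_0}(v)-\mathcal H_Th_{a_0}(v)\big)^2\le\frac1{k+1}.$$

*Proof.* The function $h_{a_0}$ takes values in $[0,1]$ and is harmonic outside $Z_{a_0}$. Stopping at $\tau_T\wedge\tau_{Z_{a_0}}$ shows that the difference is at most $\mathbb P_v(\tau_{Z_{a_0}}<\tau_T)$ in absolute value. This number is at most one, so it also bounds the square.

Along a given trajectory, at most one of the $k+1$ sets of poles is reached strictly before all the others. Exchangeability concludes the proof. ∎

### 3.2 A rank-one estimator with polylogarithmic variance

**Theorem 21 (Rank-one estimator of the Jacobian).** For every network and softmax policy with $K$ irreducible, there are jointly Gaussian centred vectors $\beta\in\mathbb R^S$ and $\alpha\in\mathbb R^A$ such that, for all $s$ and $a$,
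$$\mathbb E[\beta(s)\alpha(a)]=J(s,a),\qquad\operatorname{Var}[\beta(s)\alpha(a)]\le33(1+\ln n)^2.$$

The proof is in Section B.2. Neither the transmittances nor the second eigenvalue of $K$ enter the bound. By comparison, with isotropic Gaussian noise $\xi$, the estimator $\xi(J^\top\xi)^\top$ has entries with variance of order $n$ on the network of Proposition 25.

### 3.3 Computing the Jacobian without forming it

**Theorem 22 (Computing a compressed Jacobian).** Under the assumptions of Theorem 21, let $0<\varepsilon\le1$. A randomised algorithm stores $O(\varepsilon^{-2}\log^4|A|)$ numbers per state and $O(\varepsilon^{-2}\log^3|A|)$ numbers per action. With probability at least $1-1/|A|$, every $J(s,a)$ is within $\varepsilon$ of an inner product of numbers stored at $s$ and at $a$.

The algorithm solves $O(\varepsilon^{-2}\log^5|A|)$ linear systems, whose matrices are proper principal submatrices of $I-\Pi$ or their transposes. Its other work, per system, is linear in the number of non-zero entries of $\Pi$.

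The proof is in Section B.3. The theorem counts exact solves, each of the same kind as a policy evaluation. Such M-matrix systems also have nearly linear time approximate solvers, with polylogarithmic dependence on accuracy and conditioning (Cohen et al. 2018; Ahmadinejad et al. 2019).

## 4 Lower bounds on three synthetic networks

We show that Theorem 3 needs some dependence on $\Lambda$, that it needs the policy to be fixed, and that Theorem 21 has the right order.

**Proposition 23 (The range of the potentials matters).** Let $\varepsilon\le1/16$ and $\Lambda\ge\max(n,\varepsilon^{-2})$. Any encoding that satisfies (1) for all pairs of states needs $\Omega(\min(n,\varepsilon^{-1}\log\Lambda))$ bits per state in the worst case.

*Proof.* Let $k=\lfloor(n-1)/2\rfloor$ and $r=\min(k,\lfloor\ln\Lambda/(32\varepsilon)\rfloor)$. Take $k$ sources and a line $g_1\to\dots\to g_{r+1}$. The state $g_{r+1}$ pays a unit cost and restarts. The sources and the rest of the line have zero cost and unit transmittance. Unused states restart at no cost.

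A source $s$ jumps to $g_I$, for a random index $I$, so that $V_{g_j}(s)=\mathbb P(I>j)$. Given bits $b_1,\dots,b_r$, choose
$$\mathbb P(I>j)=(1-8\varepsilon)^{b_1+\dots+b_j}.$$
These values are at least $\Lambda^{-1/2}\ge1/(\varepsilon\Lambda)$, so (1) gives them with relative error $2\varepsilon$. This determines the bits one after the other. Each source carries its own $r$ bits. ∎

**Proposition 24 (Optimal potentials and hit probabilities cannot be compressed).** Approximating all the values $\min_\pi V_g(s)$ up to a factor $1\pm1/4$ needs $\Omega(n^2)$ bits in the worst case. The same holds for the hit probabilities $1-m_g(s)$ of a killed process.

*Proof.* This is the usual bipartite example. Take two layers of $\lfloor n/2\rfloor$ states, with unit costs. A state $s$ of the first layer has one action of unit transmittance towards each element of a non-empty subset $N_s$ of the second layer. The states of the second layer restart.

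For $g$ in the second layer, $\min_\pi V_g(s)$ equals $1$ if $g\in N_s$, and $2$ otherwise. Under the uniform policy, the process killed at its first restart hits $g$ with positive probability exactly when $g\in N_s$. Either table therefore determines all the sets $N_s$. ∎

**Proposition 25 (The variance $\log^2n$ is necessary).** For $n\ge24$, there are a network with two actions per state and a softmax policy such that every unbiased rank-one estimator of $J$ has an entry with variance at least $\frac14(\pi^{-1}\ln n-1)^2-\frac14$. In this proposition and its proof, $\pi$ is the numerical constant.

*Proof.* From state $i<n$, the agent either continues to $i+1$ or restarts at $1$. At state $n$, both actions restart. Take the uniform policy, and let $a_i$ be the action that continues from $i$. Then
$$J(s,a_i)=\tfrac12\big(\mathbf 1\{i<s\}-\mu(\{i+1,\dots,n\})\big).$$

Restrict to $s\ge2$ and $i<n$, and put $k=n-1$. The triangular $k\times k$ matrix of ones has singular values
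$$\Big(2\sin\frac{(2r-1)\pi}{4k+2}\Big)^{-1}\ge\frac k{\pi r},\qquad1\le r\le k.$$
The subtracted matrix has rank one and nuclear norm at most $k$. This block of $J$ therefore has nuclear norm at least $\frac k2(\pi^{-1}\ln n-1)$.

If the block equals $\mathbb E[\beta\alpha^\top]$, its nuclear norm is at most
$$\mathbb E\|\beta\|\|\alpha\|\le k\max_{s,a}\big(\mathbb E\,\beta(s)^2\alpha(a)^2\big)^{1/2}.$$
Since its entries are at most $1/2$ in absolute value, the claim follows. ∎

## References

- [RD] *Online Policy Gradient Methods for Decision Optimisation on a Network Through Restarted Diffusion.*
- Ahmadinejad, A., A. Jambulapati, A. Saberi, and A. Sidford (2019). Perron–Frobenius theory in nearly linear time. *SODA*; arXiv:1810.02348.
- Anantharam, V. and P. Tsoucas (1989). A proof of the Markov chain tree theorem. *Statistics & Probability Letters*.
- Cho, G. E. and C. D. Meyer (2000). Markov chain sensitivity measured by mean first passage times. *Linear Algebra and its Applications*.
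- Cohen, M. B., J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu (2016). Faster algorithms for computing the stationary distribution, simulating random walks, and more. *FOCS*.
- Cohen, M. B., J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford (2018). Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*.
- Cooijmans, T. and J. Martens (2019). On the variance of unbiased online recurrent optimization. arXiv:1902.02405.
- Durfee, D., Y. Gao, G. Goranci, and R. Peng (2019). Fully dynamic spectral vertex sparsifiers and applications. *STOC*.
- Fogaras, D., B. Rácz, K. Csalogány, and T. Sarlós (2005). Towards scaling fully personalized PageRank. *Internet Mathematics*.
- Landau, H. G. (1953). On dominance relations and the structure of animal societies III. *Bulletin of Mathematical Biophysics*.
- Langberg, M. and L. J. Schulman (2010). Universal ε-approximators for integrals. *SODA*.
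- Lee, T., A. Shraibman, and R. Špalek (2008). A direct product theorem for discrepancy. *CCC*.
- O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*.
- Ollivier, Y., C. Tallec, and G. Charpiat (2015). Training recurrent networks online without backtracking. Preprint.
- Schaul, T., D. Horgan, K. Gregor, and D. Silver (2015). Universal value function approximators. *ICML*.
- Spielman, D. A. and N. Srivastava (2011). Graph sparsification by effective resistances. *SIAM Journal on Computing*.
- Tetali, P. (1991). Random walks and the effective resistance of networks. *Journal of Theoretical Probability*.
- Thiede, E., B. Van Koten, and J. Weare (2015). Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications*; arXiv:1410.1431.
- Thorup, M. and U. Zwick (2005). Approximate distance oracles. *Journal of the ACM*.

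## A Proofs for the labels, Section 2

### A.1 Reduction to miss probabilities, Lemma 7

**Making the total cost finite.** Let $\kappa=\varepsilon/(4\Lambda)$, and set
$$c'(s)=\frac{c(s)}{1+\kappa c(s)},\qquad P'(s,\cdot)=\frac{P(s,\cdot)}{1+\kappa c(s)}.$$
Define $V'_g$ from $c'$ and $P'$ as in Definition 2. Comparing the series term by term gives $V'_g\le V_g\le\Lambda$.

Outside $g$, we have $V'_g=c'+P'V'_g$. Multiplying by $1+\kappa c$ gives
$$V'_g=c\,(1-\kappa V'_g)+PV'_g\ge(1-\varepsilon/4)\,c+PV'_g .$$
Iterating, and using $V'_g\ge0$, we obtain $V'_g\ge(1-\varepsilon/4)V_g$.

Let $U=\sum_{t\ge0}P'^tc'$. The constant $1/\kappa$ satisfies $c'+P'(1/\kappa)\le1/\kappa$. Hence $U\le1/\kappa\le4\Lambda^2$.

**The Doob transform.** If $U(s)>0$, let
$$Q(s,u)=\frac{P'(s,u)\,U(u)}{U(s)}.$$
Since $U=c'+P'U$, the missing mass is $c'(s)/U(s)$, and we send it to $\dagger$. States with $U=0$ go directly to $\dagger$. Under $P'$, such states have zero cost and lead only to states with $U=0$.

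For $U(s)>0$, the probability of surviving $t$ steps is $(P'^tU)(s)/U(s)$, which tends to zero. So $Q$ defines a killed process. For such an $s\ne g$, the probability of avoiding $g$ and being killed at step $t+1$ is $((P'_g)^tc')(s)/U(s)$. Summing over $t$ gives $U(s)m_g(s)=V'_g(s)$. Both sides vanish when $s=g$ or $U(s)=0$. ∎

### A.2 Counting the guarded targets, Lemma 10

For $g\in R$, write
$$w_g=\mathbb P_t(X_{\tau_R}=g),\qquad r_g=\mathcal H_{R\setminus\{g\}}m_g(g)\le1.$$
The strong Markov property at $\tau_R$ gives
$$m_g(t)\ge\sum_{g'\in R}w_{g'}m_g(g'),\qquad\mathcal H_{R\setminus\{g\}}m_g(t)=m_g(t)+w_gr_g .$$
Every $g$ counted in the lemma therefore satisfies
$$w_gr_g>\eta\Big(\delta+\sum_{g'\in R}w_{g'}m_g(g')\Big).\tag{5}$$
In particular, $r_g>0$ and $\eta\delta<w_g\le1$.

**A round-trip bound.** Let $g'\in R\setminus\{g\}$. The number $r_g$ is the probability, starting from $g$, of not visiting $g$ at or after time $\tau_{R\setminus\{g\}}$. This time is at most $\tau_{\{g'\}}$. Hence
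$$r_g\le\mathcal H_{\{g'\}}m_g(g)\le m_{g'}(g)+m_g(g').\tag{6}$$
The right-hand side is symmetric in $g$ and $g'$, so it also bounds $(r_g+r_{g'})/2$.

**Counting.** Split the counted targets according to the dyadic interval $(2^{-i-1},2^{-i}]$ that contains $w_g$. There are at most $\lceil\log_2(1/(\eta\delta))\rceil$ classes.

In a non-empty class $G$, (5) gives $r_g>\frac\eta2\sum_{g'\in G}m_g(g')$. Summing over $g\in G$ and using (6),
$$\sum_{g\in G}r_g>\frac\eta2\sum_{\{g,g'\}\subseteq G}\big(m_g(g')+m_{g'}(g)\big)\ge\frac\eta4(|G|-1)\sum_{g\in G}r_g,$$
where the middle sum is over unordered pairs of distinct elements. Thus $|G|<1+4/\eta$. ∎

### A.3 Controlling the envelope, Lemmas 15 and 16

*Proof of Lemma 15.* A trajectory that misses $g'$ either misses $g$, or visits $g$ and misses $g'$ afterwards. So, for every $u$,
$$m_{g'}(u)\le m_g(u)+m_{g'}(g).\tag{7}$$

Let $g\ne g'$ belong to $B$. Starting from $\nu$, let $q$, $q'$ and $q_\dagger$ be the probabilities that the first point reached in $\{g,g',\dagger\}$ is $g$, $g'$ and $\dagger$ respectively. They sum to one, and miss probabilities are at most one. Therefore
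$$2\lambda\ge m_g(\nu)+m_{g'}(\nu)=2q_\dagger+q\,m_{g'}(g)+q'\,m_g(g')\ge\min\big(m_{g'}(g),m_g(g')\big).$$

We may thus orient each pair of $B$ so that $g\to g'$ implies $m_{g'}(g)\le2\lambda$. Let $k$ have maximal out-degree in this tournament. It reaches every $g$ in at most two steps (Landau 1953): otherwise $g$ would point to $k$ and to all the out-neighbours of $k$.

By (7), $m_g(k)\le4\lambda$ for every $g\in B$. A second use of (7) gives $m_g\le m_k+4\lambda$. ∎

*Proof of Lemma 16.* Fix a power of two $\lambda$, and suppose that
$$B=\{g\in W:\lambda/2<f_g(\nu)\le\lambda\}$$
is non-empty. Define
$$B_j=\{g\in B:\sigma_g\ge j\},\qquad Y_j=\max_{g\in B_j}f_g(t_j),$$
with $Y_j=0$ if $B_j$ is empty. The sets $B_j$ decrease, and $B_{j+1}$ is determined by $t_1,\dots,t_j$.

Apply Lemma 15 to $B_1=B$, and call $k$ the resulting target. By Lemma 14,
$$\mathbb EY_1\le\mathbb Ef_k(t_1)+4\lambda\le5\lambda.$$

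Now condition on $t_1,\dots,t_j$. If $B_{j+1}$ is non-empty, apply Lemma 15 to it, with the original distribution $\nu$ and the same $\lambda$. The resulting target $k$ is determined by $t_1,\dots,t_j$. It satisfies $\sigma_k>j$ and belongs to $B_j$. By (3),
$$\mathbb E[Y_{j+1}\mid t_1,\dots,t_j]\le(1+\eta)f_k(t_j)+4\lambda\le(1+\eta)Y_j+4\lambda .$$
The final bound also holds when $B_{j+1}$ is empty.

Changing the dominating target thus costs an additive $4\lambda$ per level. By induction,
$$\mathbb EY_j\le5j(1+\eta)^j\lambda\le10D\lambda.$$
For $g\in B$, we have $\phi_g\le Y_{\sigma_g}\le\sum_jY_j$. Consequently,
$$\mathbb E\max_{g\in B}\frac{\phi_g}{f_g(\nu)}\le\frac2\lambda\cdot10D^2\lambda=20D^2 .$$

Since $\delta\le f_g(\nu)\le3/2$, at most $\log_2(1/\delta)+3$ values of $\lambda$ occur. Summing over them concludes the proof. ∎

### A.4 Proofs of Theorems 8 and 3

*Proof of Theorem 8.* We analyse Algorithm 17.

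**The rounds.** By Lemma 12 and Markov's inequality, an order is accepted with probability at least $1/2$. An accepted order serves at least half of $W$. There are therefore at most $D$ rounds.

**The trials.** Since $\psi^*\le\sum_{g\in W}\psi_g$ and $\mathbb E\psi_g=1$, the output probabilities sum to at most one.

For fixed $g$, the sum in (4) has mean one. It is a sum of $M$ independent variables with values in $[0,|W|/M]$. By the Chernoff bound, it violates (4) with probability at most
$$2\exp\Big(-\frac{\varepsilon^2M}{48|W|}\Big)\le\frac1{4n}.$$
Lemmas 14 and 16 give $\mathbb E\psi^*\le\Sigma$, so the expected number of outputs is at most $M\Sigma/|W|$. By a union bound and Markov's inequality, a batch is accepted with probability at least $1/2$.

**Accuracy.** Combine (4), Lemma 14 and the two roundings. The ratio of the decoded value to $f_g(\nu)$ lies between
$$(1-\varepsilon/4)(1-\varepsilon/8)^2\ge1-\varepsilon\qquad\text{and}\qquad(1+\varepsilon/4)^2(1+\varepsilon/8)^2\le1+\varepsilon .$$

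**Sizes.** The payoffs lie in $[\delta,3/2]$, so each value and each weight takes $O(\ell)$ bits. A target stores $O(D\Gamma)=O(\varepsilon^{-1}\ell^3)$ guards. In each round, a source stores $O(\varepsilon^{-2}\Sigma\log n)=O(\varepsilon^{-2}\ell^4)$ skeletons, of $O(\ell^2)$ bits each. This gives the announced lengths.

**Running time.** The functions $m_g$ and the matrices $\mathcal H_{T_j}$ are obtained by solving linear systems.

The skeleton is a Markov chain with kernels $\mathcal H_{T_j}$, and $\phi_g$ is a payoff received at a hitting time. Its conditional expectations are computed by backward induction. They give $\mathbb E\phi_g$, and allow us to sample step by step from the law $\mathbb P(\omega)\psi_g(\omega)$.

A trial chooses $g$ uniformly in $W$, samples $\omega$ from this law, and keeps it with probability $\psi^*(\omega)/\sum_{g'}\psi_{g'}(\omega)$. This has the required output law. The construction therefore takes polynomial expected time. The decoder only looks up the entries of the skeletons in the sorted list of guards. ∎

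*Proof of Theorem 3.* Apply Theorem 8 to the process of Lemma 7, with accuracy $\varepsilon/4$ and $\delta=1/(8\Lambda^3)$. Then $\ell=O(\log\Lambda)$. The function $U$ is computed by one linear system on the states from which a positive cost is reachable.

If $U(\nu)\le1/(2\Lambda)$, then $V_g(\nu)\le1/\Lambda$ for all $g$, and the source label tells the decoder to return zero.

Otherwise, let $\tilde\nu(s)=\nu(s)U(s)/U(\nu)$. The source stores the label of $\tilde\nu$, together with $U(\nu)$ to relative accuracy $\varepsilon/4$. The decoder returns the product of the stored value and the decoded one. Up to two factors in $[1-\varepsilon/4,1+\varepsilon/4]$, this product equals
$$U(\nu)\,m_g(\tilde\nu)+\delta U(\nu).$$
By Lemma 7, the first term lies in $[(1-\varepsilon/4)V_g(\nu),V_g(\nu)]$, and the second is at most $1/(2\Lambda)$. This proves (1). ∎

## B Proofs for the Jacobian, Section 3

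### B.1 Representation of the Jacobian, Lemma 19

Let $y=\partial\log x/\partial\theta_a$, a function on $\Omega$. Differentiating $x\Pi=x$ shows that $y=\widehat\Pi y$ outside $A_i$. For $b\in A_i$, we have $x(b)=x(i')\pi_i(b)$, so
$$y(b)=y(i')+\mathbf 1\{b=a\}-\pi_i(a).$$

Define $h=y-y(i')+\pi_i(a)$ outside $i'$, and $h(i')=0$. Then $h(b)=\mathbf 1\{b=a\}$ on $A_i$. The reversed chain enters $i'$ only from $A_i$, and does so from there with probability one. Hence $h$ is harmonic outside $\{a,i'\}$, with $h(a)=1$ and $h(i')=0$. By uniqueness, $h=h_a$.

It follows that $J(\cdot,a)-h_a$ is constant on $S$. The identity $\sum_s\mu(s)J(s,a)=0$ determines the constant.

Finally, $x\cdot(I-\widehat\Pi)h_a$ vanishes outside $\{a,i'\}$, equals $x(a)$ at $a$, and sums to zero. ∎

### B.2 The rank-one estimator, Theorem 21

We use the following duality (Lee, Shraibman, and Špalek 2008). For a real matrix $F$, consider the minimum of $\max_s\|b_s\|\cdot\max_a\|d_a\|$ over Euclidean factorisations $F(s,a)=\langle b_s,d_a\rangle$. It equals the maximum, over probability vectors $p$ and $q$, of the nuclear norm of $\operatorname{diag}(p)^{1/2}F\operatorname{diag}(q)^{1/2}$.

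Take $F(s,a)=h_a(s)$. Fix $p$ and $q$, and let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of the weighted matrix.

Draw $k\ge1$ independent actions from $q$, and let $T$ be the set of their poles. The matrix $(\mathcal H_Th_a(s))_{s,a}$ has rank at most $|T|\le2k$. By Lemma 20, its expected squared distance to $F$, weighted by $p$ and $q$, is at most $1/(k+1)$. The Eckart–Young theorem gives
$$\sum_{r>2k}\varsigma_r^2\le\frac1{k+1}.$$
This also holds for $k=0$, since $|F|\le1$.

Taking $k=\lfloor r/4\rfloor$ yields
$$\varsigma_r^2\le\frac1{(r-2k)(k+1)}\le\frac8{r^2}.$$
The rank is at most $n$, so the nuclear norm is at most $\sqrt8\,(1+\ln n)$. By duality, $F$ has a factorisation with $\max\|b_s\|\max\|d_a\|\le\sqrt8\,(1+\ln n)$.

Let $\bar b_s=b_s-\sum_u\mu(u)b_u$. By Lemma 19, $J(s,a)=\langle\bar b_s,d_a\rangle$. For a standard Gaussian vector $\xi$, put $\beta(s)=\langle\bar b_s,\xi\rangle$ and $\alpha(a)=\langle d_a,\xi\rangle$. Their product has mean $J(s,a)$ and variance
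$$\|\bar b_s\|^2\|d_a\|^2+J(s,a)^2\le32(1+\ln n)^2+1.\qquad∎$$

### B.3 Computing the compressed Jacobian, Theorem 22

We proceed by rounds, with $W$ the set of actions not yet served. Let now $D=\lfloor\log_2|A|\rfloor+2$, and fix a node $o$. The measure $x$ is computed by one solve.

**An explicit factorisation.** Order $W$ uniformly at random. Let $T_j$ consist of $o$ and the poles of the first $\lfloor|W|/2^{j-1}\rfloor$ actions, so that $T_D=\{o\}$. For $t\in T_j\setminus T_{j+1}$, define
$$b_v(t)=\mathcal H_{T_j}\mathbf 1_t(v),\qquad d_a(t)=h_a(t)-\mathcal H_{T_{j+1}}h_a(t).$$

The function $h_a-\mathcal H_{T_{j+1}}h_a$ vanishes on $T_{j+1}$, and $\mathcal H_{T_j}\mathcal H_{T_{j+1}}=\mathcal H_{T_{j+1}}$. For $a\in W$, we also have $\mathcal H_{T_1}h_a=h_a$. Therefore
$$\langle b_v,d_a\rangle=\sum_{j<D}(\mathcal H_{T_j}-\mathcal H_{T_{j+1}})h_a(v)=h_a(v)-h_a(o).$$
With $\bar b_s$ centred as in Section B.2, this gives $J(s,a)=\langle\bar b_s,d_a\rangle$. Each level of $b_v$ is a sub-probability vector, so $\|\bar b_s\|^2\le4D$.

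**Size of the coefficients.** Fix a level $j<D$, and let $k=\lfloor|W|/2^j\rfloor$. Every $t\in T_j\setminus T_{j+1}$ is a pole of an action at one of at most $k+1$ new positions. Fix such a position, condition on the action it holds, and let $t$ be one of its two poles.

For an action $a$ among the first $k$, we have $h_a(t)-\mathcal H_{T_{j+1}}h_a(t)=0$. For an action at any later position other than the fixed one, Lemma 20 bounds the expected square of this difference by $1/(k+1)$. These terms contribute at most $2|W|$ per level.

The terms where $a$ sits at the fixed position contribute at most $2|W|$ over all levels. Thus
$$\mathbb E\sum_{a\in W}\|d_a\|^2\le2D|W|.$$
With probability at least $1/2$, half of $W$ therefore satisfies $\|d_a\|^2\le8D$.

**Computing one projection.** Let $\xi$ be a standard Gaussian vector indexed by $T_1\setminus\{o\}$. Let $\xi_j$ be its restriction to $T_j\setminus T_{j+1}$, extended by zero. Then
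$$\langle b_v,\xi\rangle=\sum_{j<D}\mathcal H_{T_j}\xi_j(v),\qquad\langle d_a,\xi\rangle=\langle\zeta,h_a\rangle,$$
where $\zeta=\sum_{j<D}(I-\mathcal H_{T_{j+1}})^\top\xi_j$.

Applying $\mathcal H_T$ or its transpose takes one solve in a proper principal submatrix of $I-\widehat\Pi$. That matrix is a diagonal rescaling of the transpose of the corresponding submatrix of $I-\Pi$.

Since $\mathcal H_T\mathbf 1=\mathbf 1$, the entries of $\zeta$ sum to zero. So one more solve gives $y$ with $(I-\Pi)y=\zeta/x$ and $y(o)=0$. The kernels $\Pi$ and $\widehat\Pi$ are adjoint for $x$. By Lemma 19, for every $a\in A_i$,
$$\langle\zeta,h_a\rangle=x(a)\big(y(a)-y(i')\big).$$
All the projections on $\xi$ are thus obtained with $O(D)$ solves.

**Averaging.** Use $N=\lceil C\varepsilon^{-2}D^3\rceil$ independent Gaussian vectors per round, where $C$ is a large absolute constant. Serve $a$ if the empirical mean of $\langle d_a,\xi\rangle^2$ is at most $16D$.

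By chi-square concentration and polarisation, every empirical inner product of two of the vectors $\bar b_s,d_a$ is correct within $O(\sqrt{D/N})$ times the product of their norms. For $C$ large, the failure probability is at most any prescribed inverse power of $|A|$.

On this event, every action with $\|d_a\|^2\le8D$ is served, and every served action has $\|d_a\|^2\le32D$. For a served action, the empirical mean of $\langle\bar b_s,\xi\rangle\langle d_a,\xi\rangle$ is then within $O(D\sqrt{D/N})\le\varepsilon$ of $J(s,a)$, for every $s$.

Outside these failure events, each round halves $W$ with probability at least $1/2$. So $O(D)$ rounds serve all actions, with total failure probability at most $1/|A|$.

A state stores $N$ numbers per round. An action stores $N$ numbers and the index of its round. The total number of solves is $O(D^2N)=O(\varepsilon^{-2}\log^5|A|)$. ∎
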